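# SHARP ALMOST SURE RATES FOR A TEAM OF BINARY BUSH–MOSTELLER AUTOMATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** A team of $N$ two-action automata sharing one normalized response can minimize a noisy function of an $N$-bit word. Najim, Poznyak and Ikonen (2002) stated that its loss vanishes at a rate slower than $n^{-1/2}$. This paper gives three almost sure results for functions with a single minimizer and martingale-difference noise of bounded variance. With any constant correction factor and nondegenerate noise, the loss has exact order $(\log n)/n$, and its constant is identified. With the published decreasing factor and $N\ge3$, the loss stays away from zero, so the 2002 statement is false. With a staged response, the probabilities converge to the optimum and the loss is $o(G_n/n)$ for any prescribed $G_n\uparrow\infty$, even if the noise is degenerate.

**Keywords:** learning automata; Bush–Mosteller scheme; global optimization; convergence rate; martingales

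## 1. INTRODUCTION

When a cost function is accessible only through noisy trials, an optimizer has to pay for its information. It must keep trying points that look poor, and yet try them rarely. A learning automaton does this by drawing actions from a distribution which it corrects after each trial (Narendra and Thathachar, 1989). The linear correction of Bush and Mosteller (1955) is among the simplest in use.

For a single linear automaton, much is known. Lamberton *et al.* (2004) studied when the reward-inaction scheme can select the wrong action. Lamberton and Pagès (2008) removed that risk with a vanishing penalty, and Gadat *et al.* (2018) obtained expected regret of order $\sqrt n$ for two actions. Mei *et al.* (2024) proved that the gradient bandit algorithm converges for every constant step. Teams are harder: independent gradient learners with a common reward can be trapped at a suboptimal joint action (Li *et al.*, 2026).

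Binary coding assigns one automaton to each bit of the argument (Howell, 2000). Najim, Poznyak and Ikonen (2002), cited below as NPI, drive such a team by a normalized difference of sample means. They take correction factors $\gamma/(n+a)$ with $\gamma<1/N$. Their theorem asserts that the team selects the minimizer, with loss
$$\Phi_n=o\big(n^{-(1/2-N\gamma-\varepsilon)}\big)\quad\text{almost surely.}$$
All comparisons here refer to that paper; its journal sequel (Najim *et al.*, 2004) was not consulted.

This paper corrects and strengthens that theorem, under its assumptions of a single minimizer and noise of bounded variance.

- Theorem 1 keeps the update and the response, and takes any constant factor. For nondegenerate noise it gives $\Phi_n=\Theta(n^{-1}\log n)$ for every $N$, with the exact constant. Nondegeneracy can always be arranged by adding random signs to the observations.
- Theorem 2 shows that the NPI assertion fails with probability one whenever $N\ge3$. For such teams, one-to-one functions and nondegenerate noise, it locates the transition between failure and success at factors of order $1/\log n$.
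- Theorem 3 keeps the update and schedules the response. The probabilities then converge, and the number of suboptimal trials grows more slowly than any prescribed divergent sequence. No rule can keep this number bounded for all problems.

Arbitrarily slow almost sure regret is known for a controller that chooses each point directly (Cowan and Katehakis, 2015), by sparse forced sampling in the manner of Robbins (1952). Theorem 3 borrows that idea. Here, however, the bits are drawn independently and can be steered only through one common scalar. Random lock-in of Bush–Mosteller learners was described by Macy and Flache (2002). Theorem 2 is related to nonconvergence to unstable points (Pemantle, 1990) and to logarithmic cooling in annealing (Hajek, 1988).

Section 2 describes the automata, and Section 3 the optimization algorithm. Section 4 contains the theorems and their proofs. Section 5 works out an example, and Section 6 concludes.

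## 2. STOCHASTIC LEARNING AUTOMATA

Let $U=\{0,1\}^N$, let $\mathcal F_n$ be the history up to time $n$, and write $\mathbf E_n=\mathbf E\{\cdot\mid\mathcal F_{n-1}\}$. Given $\mathcal F_{n-1}$, the automata draw independent bits $u_n^k$, equal to $1$ with probability $p_n^k$. The probability of the word $v\in U$ is denoted by $P_n(v)$. After receiving a common response $\xi_n\in[0,1]$, the automata apply
$$p_{n+1}^k=p_n^k+\gamma_n\big[u_n^k-p_n^k+\xi_n(1-2u_n^k)\big].\tag{1}$$
The factors $\gamma_n\in(0,1]$ are deterministic, and $0<p_1^k<1$.

Fix a reference word $\beta$, and let $q_n^k$ be the conditional probability that $u_n^k\ne\beta^k$. Then (1) reads
$$q_{n+1}^k=(1-\gamma_n)q_n^k+\gamma_nr_n^k,\qquad r_n^k=\begin{cases}\xi_n,&u_n^k=\beta^k,\\1-\xi_n,&u_n^k\ne\beta^k.\end{cases}\tag{2}$$
Put $S_n=\sum_kq_n^k$, and let $d_n$ be the Hamming distance from $u_n$ to $\beta$. Then
$$\sum_kr_n^k=d_n+(N-2d_n)\xi_n,\qquad \frac{S_n}{N}\le1-P_n(\beta)\le S_n.\tag{3}$$
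The smallest action probability $\ell_n=\min_k\min(p_n^k,1-p_n^k)$ satisfies
$$P_n(v)\ge\ell_n^N,\qquad \ell_{n+1}\ge(1-\gamma_n)\ell_n+\gamma_n\min(\xi_n,1-\xi_n).\tag{4}$$

The conditional Borel–Cantelli lemma is used in the following form (Freedman, 1973).

**(BC)** If $a_n\ge0$ is adapted and uniformly bounded, then almost surely $\sum a_n$ and $\sum\mathbf E_na_n$ converge or diverge together. When they diverge, the ratio of their partial sums tends to one.

## 3. OPTIMIZATION ALGORITHM

Each word encodes a point of the search grid, so the cost is a function $f:U\to\mathbb R$. The observation is $y_n=f(u_n)+w_n$. Let $\mathcal G_n=\sigma(\mathcal F_{n-1},u_n)$.

- **(H1)** $\mathbf E\{w_n\mid\mathcal G_n\}=0$ and $\mathbf E\{w_n^2\mid\mathcal G_n\}\le\sigma^2$.
- **(H2)** $f$ has a single minimizer $\alpha$.
- **(H3)** $\mu_n:=\mathbf E\{[w_n]_+\mid\mathcal G_n\}\ge\underline\mu$ for some constant $\underline\mu>0$.

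The first two are the assumptions of NPI, with the conditioning on the current action made explicit. The third is what *nondegenerate noise* means in this paper.

Let $T_n(v)$ count the selections of $v$ up to time $n$, and let $s_n(v)$ be the mean of the corresponding observations. While $T_n(v)=0$, $s_n(v)$ keeps an arbitrary preset value. The NPI response is
$$\xi_n=\frac{[s_n(u_n)-\min s_{n-1}]_+}{1+\max_v[s_n(v)-\min s_{n-1}]_+}.\tag{5}$$
Its noise-free counterpart is
$$\Delta(v)=\frac{f(v)-\min f}{1+D},\qquad D=\max f-\min f.\tag{6}$$
Under (H2), put $\delta_*=\frac12\min_{v\ne\alpha}\min\{\Delta(v),1-\Delta(v)\}>0$.

Performance is measured by the loss and by the number of suboptimal trials:
$$\Phi_n=\frac1n\sum_{t\le n}\xi_t,\qquad R_n=n-T_n(\alpha).$$
Let $I$ be the set of words selected infinitely often, and put $X_n(v)=\sum_{t\le n}\xi_t\mathbb 1\{u_t=v\}$.

The minimum in (5) lags by one step. As a result, even the best word receives a small penalty, and this sustains the search.

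**Lemma 1.** *Under (H1), the following hold almost surely.*

*(a) For any response, $s_n$ converges to some $s_\infty$, and $s_\infty=f$ on $I$.*

*(b) For the response (5), $\sup_n\xi_n<1$ and $\xi_n-\Delta_\infty(u_n)\to0$, where $\Delta_\infty$ is (6) with $s_\infty$ in place of $f$. Under (H3), $X_n(v)\to\infty$ for all $v\in I$.*

*(c) For the response (5), under (H2) and on the event $I=U$,*
$$X_n(\alpha)=\frac1{1+D}\sum_{t\le n,\ u_t=\alpha}\frac{\mu_t}{T_t(\alpha)}+o(\log n)=O(\log n).$$

*Proof.* Since $\sum_{n:u_n=v}T_n(v)^{-2}\le\pi^2/6$, the series
$$\sum_{n:u_n=v}\frac{w_n}{T_n(v)},\qquad\sum_{n:u_n=v}\frac{[w_n]_+-\mu_n}{T_n(v)}\tag{7}$$
are $L^2$-bounded martingales, and so they converge. Kronecker's lemma applied to the first gives $s_n(v)\to f(v)$ on $I$. Outside $I$, $s_n(v)$ is eventually constant. This proves (a), and the first two claims of (b) follow from (5).

Along the selections of $v\in I$,
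$$s_n(v)-s_{n-1}(v)=\frac{y_n-s_{n-1}(v)}{T_n(v)}=\frac{w_n+o(1)}{T_n(v)}.$$
Hence
$$\xi_n\ge\frac{[w_n]_++o(1)}{(1+\max s_\infty-\min s_\infty+o(1))\,T_n(v)},$$
with equality when $v$ minimizes $s_{n-1}$. Sum this relation, using the second series in (7) and $\mu_n\le\sigma$. Under (H3) the sum diverges. In case (c), $\alpha$ eventually minimizes $s_{n-1}$, which gives the formula. ∎

**Lemma 2.** *Assume (H1) and (H3). With the response (5) and a constant factor $\gamma$, $I=U$ almost surely.*

*Proof.* Let $v\in I$, and let $v'$ differ from $v$ in one bit. If $u_n=v$, then (1) gives
$$P_{n+1}(v')\ge\gamma^N(1-\xi_n)^{N-1}\xi_n.$$
By Lemma 1(b), $\sum_nP_n(v')=\infty$, so $v'\in I$ by (BC). The set $I$ is nonempty and the cube is connected. ∎

The next lemma turns a drift inequality into a pathwise bound.

**Lemma 3.** *Let $V_n$ be $\mathcal F_{n-1}$-measurable and let $a_n,b_n$ be $\mathcal F_n$-measurable, all with values in $[0,C]$. If $\mathbf E_n\{V_{n+1}+a_n-b_n\}\le V_n$, then for every $\theta>0$, almost surely,*
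$$\sum_{t\le n}a_t\le(1+\theta)\sum_{t\le n}b_t+O(1).$$

*Proof.* For $L>0$, the inequality $1+x\le e^x$ gives
$$\mathbf E_n(L+V_{n+1})\le(L+V_n)\exp\Big(\frac{\mathbf E_nb_n}{L}-\frac{\mathbf E_na_n}{L+C}\Big).$$
Therefore
$$(L+V_{n+1})\exp\sum_{t\le n}\Big(\frac{\mathbf E_ta_t}{L+C}-\frac{\mathbf E_tb_t}{L}\Big)$$
is a positive supermartingale, and so it is almost surely bounded. Thus $\sum_{t\le n}\mathbf E_ta_t\le(1+C/L)\sum_{t\le n}\mathbf E_tb_t+O(1)$. Take $C/L<\theta$ and apply (BC). ∎

## 4. ASYMPTOTIC PROPERTIES

The reference word is $\alpha$ unless stated otherwise. The word obtained from $\alpha$ by changing bit $k$ is written $\alpha^{(k)}$.

### 4.1 Constant correction factor

The Lyapunov function will be the probability that an unpenalized team selects $\alpha$ forever. Such products are familiar from the study of fallibility (Lamberton *et al.*, 2004). Define
$$\rho_{n,t}=\prod_{i=n}^{t-1}(1-\gamma_i),\qquad\Lambda_n=\sum_{t\ge n}\rho_{n,t},\qquad h_n(q)=\prod_{t\ge n}\prod_{k=1}^N(1-\rho_{n,t}q^k).$$

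**Lemma 4.** *Suppose all $\Lambda_n$ are finite, and let $0<\delta\le1/2$. Put $\eta_n=h_{n+1}((1-\delta\gamma_n)\mathbf 1)$ and*
$$a_n=\eta_n\mathbb 1\{u_n\ne\alpha,\ \delta\le\xi_n\le1-\delta\},\qquad b_n=\min(1,N\gamma_n\Lambda_{n+1}\xi_n)\,\mathbb 1\{u_n=\alpha\}.$$
*Then, for any response, $V_n=1-h_n(q_n)$ satisfies $\mathbf E_n\{V_{n+1}+a_n-b_n\}\le V_n$.*

*Proof.* The function $h_{n+1}$ takes values in $[0,1]$. In each coordinate it is nonincreasing and $\Lambda_{n+1}$-Lipschitz.

If $u_n=\alpha$, then $q_{n+1}=(1-\gamma_n)q_n+\gamma_n\xi_n\mathbf 1$, so
$$h_{n+1}(q_{n+1})+b_n\ge h_{n+1}((1-\gamma_n)q_n).$$
If $u_n\ne\alpha$ and $\xi_n\in[\delta,1-\delta]$, then every $q_{n+1}^k\le1-\delta\gamma_n$. Hence $h_{n+1}(q_{n+1})\ge a_n$ whenever $u_n\neq\alpha$. It follows that
$$\mathbf E_n\{h_{n+1}(q_{n+1})-a_n+b_n\}\ge P_n(\alpha)\,h_{n+1}((1-\gamma_n)q_n)=h_n(q_n).\qquad∎$$

Comparison with an integral gives
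$$-\sum_{i\ge1}\log(1-e^{-xi})\le\frac{\pi^2}{6x},\qquad x>0.\tag{8}$$
For a constant factor $\gamma$, therefore, $\gamma\Lambda_n=1$ and
$$\eta_n\ge\eta(\gamma,\delta):=(\delta\gamma)^Ne^{-N\pi^2/(6\gamma)}.$$
Suppose in addition that the response is always $0$ at $\alpha$ and lies in $[\delta,1-\delta]$ elsewhere. Then $b_n=0$, and summing the inequality of Lemma 4 gives, from any initial state,
$$\mathbf E R_\infty\le1/\eta(\gamma,\delta).\tag{9}$$

The *ideal team* is the Markov chain (2) with factor $\gamma$ and response exactly $\Delta(u_n)$. Write $F_v(q)$ for its next state when $v$ is selected at $q$. For $z\ne\alpha$, let $g_z(q)$ be its expected total number of selections of $z$, starting from $q$. Define
$$K(z)=\sum_{k=1}^N\Big[\mathbb 1\{\alpha^{(k)}=z\}+g_z\big(F_{\alpha^{(k)}}(0)\big)\Big].$$
Each $F_{\alpha^{(k)}}(0)$ is an interior point of $[0,1]^N$, so $K(z)>0$. By (9), $\sum_zK(z)\le N(1+1/\eta(\gamma,\delta_*))$.

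**Theorem 1.** *Assume (H1)–(H3). Use the response (5) and any constant factor $\gamma\in(0,1]$. Put*
$$M_n=\frac1{1+D}\sum_{t\le n}\frac{\mu_t}{t}.$$
*Then, for every $N\ge1$, almost surely,*
$$T_n(z)\sim K(z)M_n\quad(z\ne\alpha),\qquad\Phi_n\sim\Big(1+\sum_{z\ne\alpha}\Delta(z)K(z)\Big)\frac{M_n}{n}.$$
*In particular, $R_n=\Theta(\log n)$ and $\Phi_n=\Theta(n^{-1}\log n)$.*

*Proof. Step 1: the order of growth.* Write $\eta=\eta(\gamma,\delta_*)$. By Lemmas 1 and 2, $\xi_n-\Delta(u_n)\to0$. Thus eventually $\xi_n\in[\delta_*,1-\delta_*]$ whenever $u_n\ne\alpha$. Lemmas 3, 4 and 1(c) give
$$\eta R_n\le2NX_n(\alpha)+O(1)=O(\log n).$$
It follows that $T_n(\alpha)\sim n$ and $\sum_{t:u_t\ne\alpha}1/t<\infty$. Using Lemma 1(c) again, and then (3) with (BC), we get
$$X_n(\alpha)=M_n+o(\log n),\qquad\sum_{t\le n}S_t=O(\log n).\tag{10}$$
Also $M_n=\Theta(\log n)$, since $\underline\mu\le\mu_t\le\sigma$.

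*Step 2: regularity of $g=g_z$.* Let $P_q(v)$ be the probability of $v$ in state $q$. The function $g\le1/\eta$ satisfies
$$g(q)=\sum_vP_q(v)\big[\mathbb 1\{v=z\}+g(F_v(q))\big].\tag{11}$$
It is the increasing limit of the polynomials $g^{(m)}$ obtained by iterating (11) from $g^{(0)}=0$.

We use the usual argument for distance-diminishing models (Norman, 1972). One has $\sum_v|\partial_kP_q(v)|=2$, and $F_v$ is affine with slope $1-\gamma$. Hence
$$\|\partial_kg^{(m+1)}\|_\infty\le2(1+1/\eta)+(1-\gamma)\|\partial_kg^{(m)}\|_\infty.$$
These derivatives are bounded uniformly in $m$, so $g$ is Lipschitz.

Let $K_k$ be the $k$th term of $K(z)$, and put $|q|=\sum_kq^k$. We have $g(0)=0$ and $F_\alpha(q)=(1-\gamma)q$. Moreover $P_q(\alpha^{(k)})=q^k+O(|q|^2)$, and words at distance at least two from $\alpha$ have probability $O(|q|^2)$. Thus (11) gives
$$g(q)-g((1-\gamma)q)=\sum_kK_kq^k+O(|q|^2).$$
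Summing along the points $(1-\gamma)^iq$, $i\ge0$, yields
$$g(q)=\gamma^{-1}\sum_kK_kq^k+O(|q|^2).\tag{12}$$

*Step 3: comparison with the ideal team.* Define the bounded variables
$$\epsilon_n=g(q_{n+1})-g(F_{u_n}(q_n))-K(z)\xi_n\mathbb 1\{u_n=\alpha\}.$$
If $u_n\ne\alpha$, the Lipschitz property gives $|\epsilon_n|\le C|\xi_n-\Delta(u_n)|=o(1)$. If $u_n=\alpha$, the Lipschitz property and (12) give
$$|\epsilon_n|\le C\min\{\xi_n,(S_n+\xi_n)^2\}\le C\sqrt{\xi_n}\,(S_n+\xi_n),$$
and $\xi_n\to0$ along these times. By Step 1, $\sum_{t\le n}|\epsilon_t|=o(\log n)$.

Equation (11) says that
$$\mathbf E_n\big\{g(q_{n+1})+\mathbb 1\{u_n=z\}-K(z)\xi_n\mathbb 1\{u_n=\alpha\}-\epsilon_n\big\}=g(q_n).$$
Apply Lemma 3 first to $V_n=g(q_n)$ and then to $V_n=1/\eta-g(q_n)$, each time including $|\epsilon_n|$ in $b_n$. Letting $\theta\downarrow0$ gives
$$T_n(z)=K(z)X_n(\alpha)+o(\log n).$$
The theorem follows from (10) and the identity $n\Phi_n=X_n(\alpha)+\sum_{z\ne\alpha}(\Delta(z)+o(1))T_n(z)$. ∎

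**Corollary** *(on convergence rate). Assume only (H1) and (H2), and add an independent fair sign $\pm1$ to every observation. With the response (5) and any constant factor, $\Phi_n=\Theta(n^{-1}\log n)$ almost surely.*

*Proof.* The new noise satisfies (H1). Since $|w+1|+|w-1|\ge2$, it also satisfies (H3), with $\underline\mu=1/2$. ∎

**Remark.** Theorem 1 fails if (H3) is simply dropped. With zero noise and preset values equal to $\max f$, a team that repeats its first word is never penalized, and this has positive probability. Note also that in Theorem 1 the optimum is selected with frequency one, but $q_n$ does not tend to zero: each of the infinitely many errors displaces it by a fixed amount.

### 4.2 Decreasing correction factor

For the ideal response, (2) and (3) give
$$\mathbf E_nS_{n+1}-S_n=\gamma_n\Big[(N-2)\sum_kq_n^k\Delta(\alpha^{(k)})+O(S_n^2)\Big].$$
An error in one bit penalizes the $N-1$ correct bits as well. For $N\ge3$ the optimum therefore repels the mean motion, and only fluctuations can bring the team to it. Define
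$$\kappa(\delta)=\begin{cases}\delta^2/16,&\delta N<2,\\ \delta N/4,&\delta N\ge2.\end{cases}$$

**Lemma 5.** *Let $N\ge3$, let $\gamma_n$ be nonincreasing, and fix a reference word $\beta$ and $0<\delta\le1/2$. Put*
$$A_n=\{u_n=\beta\}\cup\{\delta\le\xi_n\le1-\delta\}.$$
*Let $A$ be the event that $A_n$ holds for all large $n$ and that $u_n\ne\beta$ infinitely often. Almost surely on $A$:*

*(a) $S_n$ does not tend to zero;*

*(b) if $\limsup\gamma_n\log n<\kappa(\delta)$, then $\liminf S_n>0$.*

*Proof.* We first find $\lambda,\tau>0$ with $\lambda\tau=\kappa(\delta)$, and variables $Y_n$ with $\sum_kr_n^k\ge Y_n$ on $A_n$, such that
$$\mathbf E_ne^{-\lambda(Y_n-S_n)}\le1\quad\text{whenever }S_n\le\tau.\tag{13}$$

If $\delta N<2$, take $\lambda=\tau=\delta/4$ and $Y_n=(1+\delta)\mathbb 1\{d_n=1\}$. This choice is admissible by (3), because $N\ge3$. The probability of $d_n=1$ is at least $S_n(1-S_n)$, so
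$$\mathbf E_ne^{-\lambda Y_n}\le1-\lambda S_n(1-\tau)(1+\delta)(1-\lambda)\le1-\lambda S_n\le e^{-\lambda S_n}.$$

If $\delta N\ge2$, take $\lambda=1/2$, $\tau=\delta N/2$ and $Y_n=\delta N\,\mathbb 1\{d_n\ge1\}$. Put $x=e^{S_n/2}$ and $\omega=e^{-\delta N/2}$. Since $P_n(\beta)\le x^{-2}$, the left side of (13) is at most $(1-\omega)/x+\omega x$. This is at most $1$ for $1\le x\le\omega^{-1}-1$. That range contains $[1,\omega^{-1/2}]$, because $\omega^{-1/2}\ge\sqrt e>(1+\sqrt5)/2$. So (13) holds in both cases.

Fix $m$. For $n>m$ we have $\gamma_n/\gamma_m\le1$. By (2), (13) and Jensen's inequality,
$$Z_n^m=e^{-\lambda S_n/\gamma_m}\prod_{t=m+1}^{n-1}\mathbb 1\{A_t,\ S_t\le\tau\},\qquad n>m,$$
is a nonnegative supermartingale with respect to $(\mathcal F_{n-1})$.

(a) Let $B_l$ be the part of $A$ on which $S_n\to0$, and on which $A_t$ and $S_t\le\tau$ hold for all $t\ge l$. For $m\ge l$, we have $Z_n^m\to1$ on $B_l$. Fatou's lemma gives
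$$\mathbf P(B_l\mid\mathcal F_m)\le e^{-\lambda S_{m+1}/\gamma_m}.$$
On $B_l$ there are infinitely many $m$ with $u_m\ne\beta$ and $S_{m+1}\ge\gamma_m\delta N$. At those times the right side is at most $e^{-\lambda\delta N}<1$. Lévy's zero-one law forces $\mathbf P(B_l)=0$ for every $l$, which proves (a).

(b) Choose $\varepsilon\in(0,\tau)$ with $\lambda(\tau-\varepsilon)>\limsup\gamma_n\log n$. Let $C_m$ be the event that $S_m>\tau$ and $\sup_nZ_n^m\ge e^{-\lambda\varepsilon/\gamma_m}$. Since $S_{m+1}\ge(1-\gamma_m)S_m$, the maximal inequality gives
$$\mathbf P(C_m)\le e^{\lambda\tau}e^{-\lambda(\tau-\varepsilon)/\gamma_m}.$$
These bounds are summable, so only finitely many $C_m$ occur.

Work on $A$. Suppose $S_m>\tau$ infinitely often. For large $n$, the inequality $S_n\le\varepsilon$ would imply $C_m$ for the last $m<n$ with $S_m>\tau$. Hence $\liminf S_n\ge\varepsilon$. Suppose instead that $S_n\le\tau$ eventually. For large $m$ the indicators in $Z_n^m$ all equal one, so supermartingale convergence shows that $S_n$ converges. Its limit is positive by (a). ∎

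**Theorem 2.** *Let $N\ge3$, assume (H1) and (H2), and use the response (5).*

*(a) If $\gamma_n=\gamma/(n+a)$ with $0<\gamma<1/N$ and $a>0$, then almost surely*
$$\liminf\Phi_n>0,\qquad\liminf R_n/n>0,\qquad\limsup P_n(\alpha)<1.\tag{14}$$

*In (b) and (c), assume also that (H3) holds, that $f$ is one-to-one, and that $\gamma_n\in(0,1)$ is nonincreasing.*

*(b) If $\limsup\gamma_n\log n<\kappa(\delta_*)$, then (14) holds almost surely.*

*(c) If $\liminf\gamma_n\log n>c>N\pi^2/6$, then almost surely $R_n+n\Phi_n=O(n^{N\pi^2/(6c)})$.*

*Proof. Step 1: $I=U$ in all three cases.* In (a), inequality (4) gives $\ell_n\ge Cn^{-\gamma}$ for some $C>0$. Since $N\gamma<1$, (BC) applies.

In (b) and (c), consider the event $I\ne U$. There $\ell_n\to0$ by (BC) and (4), and hence $\prod_n(1-\gamma_n)=0$. Take as reference word the minimizer $\beta$ of $f$ on $I$. Since $f$ is one-to-one, $\Delta_\infty>0$ on $I\setminus\{\beta\}$. By Lemma 1(b), there is a rational $\delta\in(0,1/2]$ such that $A_n$ holds and $\xi_n\le1-\delta$ for all large $n$.

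For these $n$ we have $\delta r_n^k\le\min(\xi_n,1-\xi_n)$. Then (2) and (4) give
$$\delta q_{n+1}^k-\ell_{n+1}\le(1-\gamma_n)(\delta q_n^k-\ell_n).$$
Consequently $S_n\to0$.

Next, $u_n\ne\beta$ infinitely often. Indeed, if $u_n=\beta$ for all $n\ge l$, then (2), the monotonicity of $\gamma_n$ and Lemma 1(b) give
$$\sum_nq_n^1\ge\sum_{m\ge l}\gamma_m\xi_m\sum_{i\ge0}(1-\gamma_m)^i=\sum_{m\ge l}\xi_m=\infty,$$
which contradicts (BC).

There are only countably many pairs $(\beta,\delta)$. Lemma 5(a) therefore shows that $I\ne U$ has probability zero.

*Step 2: (a) and (b).* By Step 1 and Lemma 1(b), the event $A$ of Lemma 5 has probability one for $\beta=\alpha$ and $\delta=\delta_*$. Thus $\liminf S_n>0$. Now (14) follows from (3), (BC) and the bound $n\Phi_n\ge\delta_*R_n-O(1)$.

*Step 3: (c).* Choose $c'>c$ such that eventually $\gamma_n\ge c'/\log n$. For large $n$,
$$\rho_{n+1,n+1+i}\le\begin{cases}e^{-c'i/\log(2n)},&i\le n,\\e^{-c'i/\log(2i)},&i>n.\end{cases}$$
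The terms with $i>n$ have sum $o(1)$. Hence $\Lambda_{n+1}=O(\log n)$. With $\delta=\delta_*$, inequality (8) gives
$$\log\eta_n\ge N\log(\delta_*\gamma_n)-\frac{N\pi^2}{6c'}\log(2n)-o(1).$$
Lemmas 3, 4 and 1(c) yield
$$\sum_{t\le n}\eta_t\mathbb 1\{u_t\ne\alpha\}=O(\log^2n).$$
Thus $R_n\le n^{N\pi^2/(6c')+o(1)}$. Finally, $n\Phi_n\le R_n+X_n(\alpha)$. ∎

Part (a) contradicts the NPI theorem. It does not conflict with their simulations, in which the probabilities settled while the factor was still constant.

### 4.3 Convergent probabilities and the best possible rate

Convergence of the probabilities can be recovered, without (H3), by scheduling the response. Let $G_n\uparrow\infty$ be given, and put
$$\nu_j=2^{-(N+1)j},\qquad L_j=2^{Nj},\qquad Q_j=\frac1{\eta(\nu_j,\nu_j^2)},\qquad\Gamma_j=\sum_{i\le j}(L_i+2^iQ_i).$$
Choose integers $1=n_1<n_2<\cdots$ such that
$$n_{j+1}-n_j\ge L_j+N4^jQ_j,\qquad G_{n_{j+1}}\ge(j+1)\Gamma_{j+1}.$$
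Stage $j$ consists of the times $n_j\le n<n_{j+1}$. Throughout this stage take $\gamma_n=\nu_j$ and
$$\xi_n=\begin{cases}1/2,&n<n_j+L_j\quad\text{(first part)},\\[2pt]\nu_j\,\dfrac{s_n(u_n)-\min s_n}{1+\max s_n-\min s_n},&n\ge n_j+L_j\quad\text{(second part)}.\end{cases}\tag{15}$$
The schedule depends only on $N$ and $(G_n)$.

**Theorem 3.** *(a) Under (H1) and (H2), for every $N\ge1$, the scheme (1), (15) satisfies almost surely*
$$P_n(\alpha)\to1,\qquad R_n=o(G_n),\qquad\Phi_n=o(G_n/n).$$

*(b) Let the noise be independent standard Gaussian. If a sampling rule achieves $R_n=o(n)$ almost surely for every $f$ satisfying (H2), then $R_n\to\infty$ almost surely for every such $f$.*

*Proof of (a). Step 1: exploration.* For $L_j/2\le i<L_j$, inequality (4) gives
$$\ell_{n_j+i}\ge\tfrac12\big(1-(1-\nu_j)^i\big)\ge\tfrac14i\nu_j\ge2^{-j}/8.$$
Each stage thus contributes at least $8^{-N}/2$ to $\sum_nP_n(v)$, for every $v$. Hence $I=U$ and $s_n\to f$.

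Call a step in the second part of stage $j$ *regular* if either $u_n=\alpha$ and $\xi_n=0$, or $u_n\ne\alpha$ and $\nu_j^2\le\xi_n\le\nu_j$. Almost surely, all these steps are regular once $j$ is large.

For each $j$, consider an auxiliary team that follows the real one until the first irregular step of stage $j$. From that step on, it uses the response $\nu_j\mathbb 1\{u_n\ne\alpha\}$. The two teams agree throughout stage $j$ for all large $j$. The probability bounds below are proved for the auxiliary teams. They are summable in $j$, so their almost sure consequences hold for the real team.

*Step 2: a maximal inequality.* Let $\nu=\nu_j\le1/(8N^2)$ and $0<x\le1/(8N)$. For any time $i$ in the second part of stage $j$,
$$\mathbf P\Big(\max_{i\le n\le n_{j+1}}S_n\ge x\ \Big|\ \mathcal F_{i-1}\Big)\le\frac{2S_i}{x}.\tag{16}$$
To prove this, let $\phi(s)=s-2Ns^2$. On $[0,1/(4N)]$ this function is $1$-Lipschitz and satisfies $s/2\le\phi(s)\le s$.

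Suppose $S_n<x$, and put $\widetilde S=(1-\nu)S_n+\nu d_n$. Both $\widetilde S$ and $S_{n+1}$ lie in $[0,1/(4N)]$. The conditional mean of $\widetilde S$ is $S_n$, and its conditional variance is
$$\nu^2\sum_kq_n^k(1-q_n^k)\ge\nu^2S_n/2.$$
Regularity and (3) give $|S_{n+1}-\widetilde S|\le N\nu^2\mathbb 1\{u_n\ne\alpha\}$. Therefore
$$\mathbf E_n\phi(S_{n+1})\le\phi(S_n)-N\nu^2S_n+N\nu^2S_n=\phi(S_n).$$
Stopping when $S_n$ first reaches $x$ proves (16).

*Step 3: convergence.* By (9), the expected number of suboptimal trials in the second part of stage $j$ is at most $Q_j$. By (3), the sum of $\mathbf ES_n$ over that part is at most $NQ_j$. The part contains at least $N4^jQ_j$ steps, so $\mathbf ES_i\le4^{-j}$ at one of them.

For large $j$, (16) now gives $\mathbf P(S_{n_{j+1}}\ge2^{-j})\le2^{1-j}$. Hence eventually $S_{n_j}<2^{1-j}$. The first part of stage $j$ raises $S_n$ by at most $NL_j\nu_j/2$. So eventually
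$$S_n\le(N+2)2^{-j}\qquad(n_j\le n\le n_j+L_j).$$
By (16), the probability that the second part starts below this bound and reaches $2^{-j/2}$ is at most $2(N+2)2^{-j/2}$. This is summable. Thus $S_n\to0$, and $P_n(\alpha)\to1$.

*Step 4: the rate.* By Markov's inequality and the Borel–Cantelli lemma, the second part of stage $j$ eventually contains at most $2^jQ_j$ suboptimal trials. Its optimal trials have zero response. For $n$ in stage $j\ge2$, therefore,
$$\max(R_n,n\Phi_n)\le\Gamma_j+O(1)\le G_n/j+O(1).$$

*Proof of (b).* This is a standard change of measure; compare Boone (2023, Proposition 21). Suppose that, for some $f$ and $m$, the event $E=\{u_n=\alpha\text{ for all }n>m\}$ has positive probability. Lower $f$ at one word $v\ne\alpha$ so that $v$ becomes the single minimizer.

On $\{u_t=\alpha,\ m<t\le n\}$, the likelihood ratio of the first $n$ observations equals that of the first $m$, and it is strictly positive. Letting $n\to\infty$ shows that $E$ has positive probability for the new function too. For that function $R_n\sim n$ on $E$, a contradiction. ∎

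## 5. NUMERICAL EXAMPLE

The values below come from the formulas; no simulation is involved. Take $N=4$, $f(\alpha)=0$ and $f=1$ elsewhere. Let the noise be independent Gaussian with standard deviation $0.1$. Then $D=1$, $\Delta=1/2$ away from $\alpha$, and $\mu_n=0.1/\sqrt{2\pi}$.

With the NPI factors, Lemma 1 gives
$$q_{n+1}^k=(1-\gamma_n)q_n^k+\gamma_n\big(\tfrac12\mathbb 1\{u_n\ne\alpha\}+o(1)\big).$$
The differences between coordinates tend to zero. Each coordinate is then a scalar stochastic approximation with mean field $\frac12(1-(1-q)^4)-q$, and it converges to a zero of that field (Benaïm, 1999). Theorem 2(a) excludes $q=0$. The only other zero in $[0,1]$ is $q\approx0.4563$. Thus, approximately,
$$P_n(\alpha)\to0.087,\qquad\Phi_n\to0.456.$$
Blind sampling selects $\alpha$ with probability $0.0625$.

Now take $\gamma=1$. After any error, the ideal team samples uniformly until it finds $\alpha$, making $15$ further errors on average. Hence $\sum_zK(z)=4(1+15)=64$. Theorem 1 gives, with rounded constants,
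$$R_n\sim1.28\log n,\qquad\Phi_n\sim0.658\,\frac{\log n}{n}.$$

## 6. CONCLUSIONS

For a single minimizer and nondegenerate noise of bounded variance, the binary Bush–Mosteller team with a constant factor optimizes globally, with loss of exact order $(\log n)/n$. The decreasing factor originally proposed prevents convergence for three or more automata. A staged response gives convergent probabilities and arbitrarily slow growth of the number of errors.

These results are pathwise and asymptotic, and they do not bound the expected regret. The bound on the constants in Theorem 1 is exponential in $N/\gamma$, the stages of Theorem 3 are extremely long, and the environment still stores $2^N$ sample means. The exact threshold constant between parts (b) and (c) of Theorem 2 remains open.
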